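# Trust-region methods that converge geometrically to minimizers of the closed-shell Hartree–Fock energy

Claude

*Autonomous unpublished manuscript*

Global convergence theorems for self-consistent field methods usually guarantee stationary points, and they give a geometric rate only for nondegenerate solutions. We introduce a trust-region method for closed-shell restricted Hartree–Fock calculations that has neither limitation. For every molecule, finite basis and initial point, all its limit points are local minimizers and the energy converges geometrically. With a mild safeguard on accelerated steps, the orbitals also converge geometrically.

For neutral molecules and cations we obtain bounds that hold uniformly over all sufficiently accurate bases and all geometries in a bounded region. Given a bound on the initial energy, a point that is $\varepsilon$-optimal in a ball of fixed radius is found in $\log_2(1/\varepsilon)+O(1)$ iterations and $O(K^4\log^\nu(1/\varepsilon))$ real arithmetic operations, where $K$ is the size of the basis. With restarts, the global minimum is approximated within the same order of work. The constants and the exponent $\nu$ depend on the molecule and are not explicit.

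## I. INTRODUCTION

A self-consistent field (SCF) calculation is meant to minimize an energy, but it is usually stopped when the energy no longer changes. It may then be at a saddle point, or it may be moving slowly along a flat valley. A convergence theory should exclude both possibilities, and its estimates should not deteriorate when the basis is enlarged.

Francisco, Martínez, and Martínez [1] introduced a global trust-region (GTR) method for the restricted Hartree–Fock (RHF) problem. They proved that, in any finite basis and from any initial point, every limit point of GTR is stationary. Their theorem allows accelerations such as DIIS [2], and it does not need the uniform well-posedness hypothesis of Cancès and Le Bris [3]. It gives no rate, and it does not say that the limit points are minimizers. Similar first-order guarantees were later obtained for density-based and exact-Hessian regularizations [4,5].

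Levitt [6] used the Łojasiewicz inequality to prove convergence of the whole sequence for gradient and level-shifting iterations. The limit is stationary, the proved rate is sublinear in degenerate cases, and the constants depend on the basis. Ashida [7] treated SCF sequences without discretization, under uniform well-posedness. Sharp local rates are known at nondegenerate minimizers [8].

In general optimization, cubic regularization on manifolds finds approximate second-order points, with an $O(\varepsilon^{-3/2})$ iteration bound for the gradient [9]. Third-order conditions can be reached efficiently, whereas fourth-order conditions are NP-hard in general [10]. Nearly linear local convergence is known under fourth-order growth [11]. The ball-proximal method [12] has very strong guarantees, but it assumes an oracle that minimizes the objective over a ball. Global Hartree–Fock solutions have been sought by branch and bound and by semidefinite relaxation [13]. The problem is NP-complete when the basis and the number of electrons are part of the input [14].

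We construct an approximate ball oracle for the RHF energy, with a radius and a cost that we can control. The resulting method has the following properties.

(1) In any finite basis, every limit point is a local minimizer and the energy converges geometrically. No gap, nondegeneracy or growth condition is assumed.

(2) Accelerations remain admissible. If they satisfy a slightly stronger acceptance test, the orbitals converge geometrically to a single limit.

(3) For $2N$ electrons and total nuclear charge greater than $2N-1$, the work is polylogarithmic in the accuracy. Apart from a factor $K^4$, the bound is the same for all sufficiently accurate bases, all geometries in a bounded region, and all initial points below a given energy.

(4) With restarts, the energy converges geometrically to the global minimum. Under the hypotheses of (3), the constants are again uniform.

To our knowledge, none of the earlier Hartree–Fock algorithms has been shown to have property (1) or (3).

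Several ingredients are classical. Elimination of the stiff variables is the Lyapunov–Schmidt reduction, used for analytic functionals by Simon [15] and in a related numerical form by Shroff and Keller [16]. Minimizing a Chebyshev interpolant in place of a function is standard [17]. The use of second-order information to obtain negative orbital energies, and hence compactness, is due to Lions [18]. In the RHF case an exchange term has the unfavorable sign, and we give an additional argument to control it. The Sobolev metric was recently used for RHF calculations by Dinvay [19].

Section II outlines the method. Sections III and IV construct the local coordinates and the trust-region step. Section V gives the algorithm and the theorems, Sec. VI contains an example, and Sec. VII discusses the limitations. The proofs are in the appendixes.

## II. ALGORITHMIC OVERVIEW

A quadratic model cannot detect what happens along a direction of zero curvature. We therefore improve the model in those directions only.

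If the gradient is large, or the Hessian has a substantially negative eigenvalue, an elementary step lowers the energy by a fixed amount. Otherwise we split the Hessian eigenvectors into *soft* modes, with small eigenvalues, and *stiff* modes. The energy is locally convex in the stiff modes, and a contraction eliminates them. What remains is an analytic function of the soft coordinates. We interpolate it by a polynomial, which we minimize globally on a box.

Three facts make this scheme work.

(1) The model error decreases exponentially with the degree, so high accuracy does not require a smaller trust region.

(2) For neutral molecules and cations in sufficiently accurate bases, the number of soft modes is bounded independently of the basis.

(3) Once a region has been searched accurately, a later return to it means that little energy has been gained in between. A bounded number of regions covers all the relevant points.

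## III. THE ENERGY IN LOCAL COORDINATES

Consider $2N$ electrons and nuclei with positive charges of sum $\zeta$. The basis spans a space $V\subset H^1(\mathbb R^3)$ of real functions, of dimension $K>N$. We write $X=(X_1,\dots,X_N)$ for the occupied orbitals, $(\cdot,\cdot)$ for the $L^2$ product, and $X^TY$ for the matrix with entries $(X_i,Y_j)$. The problem is

$$\text{Minimize } E(X)\ \text{ subject to } X\in\Omega_V=\{X\in V^N: X^TX=I\},$$

where $E$ is the RHF energy (Appendix A). The corresponding set with $H^1$ in place of $V$ is called $\Omega$.

Lengths, gradients and Hessians refer to the Sobolev norm

$$\|X\|^2=\sum_i\int\left(X_i^2+|\nabla X_i|^2\right),$$

whose inner product is written $\langle\cdot,\cdot\rangle$. Its matrix in the basis is the overlap matrix plus twice the kinetic energy matrix.

For $X\in\Omega_V$ and $Y\in\mathcal T_X=\{Y\in V^N:X^TY=0\}$, define

$$\mathcal R_X(Y)=(X+Y)(I+Y^TY)^{-1/2}\in\Omega_V .$$

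Let $g$ and $B$ be the gradient and Hessian of $E\circ\mathcal R_X$ at $0$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $B$, with orthonormal eigenvectors $v_1,v_2,\dots$. For $0\le\mu\le1$, put

$$\psi(Y)=E(\mathcal R_X(Y))+\mu\|\mathcal R_X(Y)-X\|^2. \tag{1}$$

Then $\psi(0)=E(X)$, $\nabla\psi(0)=g$ and $\nabla^2\psi(0)=B+2\mu I$.

**Lemma 3.1.** *Given $e\in\mathbb R$, there is $L\ge1$, depending only on $N$, $\zeta$ and $e$, such that the following hold whenever $X\in\Omega_V$ and $E(X)\le e$.*

*(1) The function $\psi$ extends holomorphically to the ball $\|Y\|<1/2$ in the complexification of $\mathcal T_X$. On $\|Y\|\le1/4$, it and its first three derivatives are bounded by $L$. Also, $|\psi(Y)|\le L$ for real $Y$ with $\|Y\|\le2$.*

*(2) If $Z\in\Omega_V$ and $\|Z-X\|\le1/2$, there is $Y\in\mathcal T_X$ with*

$$\|Y\|\le L\|Z-X\|,\qquad \psi(Y)\le E(Z)+L\mu\|Z-X\|^2 .$$

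The proof is in Appendix A. The algorithm does not use the value of $L$.

## IV. MINIMIZING THE ENERGY ON A SMALL TRUST REGION

Fix a center $X\in\Omega_V$ and an index $k\ge0$. Set $\mu=\mu_k=2^{-k}$ and $m=2k+2$. At *level* $j\ge1$ we use

$$\tau=2^{-j},\qquad \Delta=\tau^2,\qquad d=\#\{i:\lambda_i\le\tau\}.$$

The level is *admissible* if

$$\|g\|\le\tau^3,\qquad \lambda_1\ge-\tau,\qquad d\le j. \tag{2}$$

We identify $u\in\mathbb R^d$ with $\sum_{i\le d}u_iv_i$. Let $P$ be the orthogonal projector onto the stiff space, spanned by the remaining eigenvectors. For given $u$, start from $w_0=0$ and compute

$$w_{i+1}=w_i-(B+2\mu I)^{-1}P\,\nabla\psi(u+w_i),\qquad i=0,\dots,m-1, \tag{3}$$

with the inverse taken on the stiff space. Each step requires one Fock matrix. Define $\varphi(u)=\psi(u+w_m(u))$. The *reduced step* at an admissible level is computed as follows.

(1) Form the polynomial $Q$, of degree at most $m$ in each variable, that interpolates $\varphi$ on the tensor grid of $(m+1)^d$ Chebyshev nodes of the first kind in $[-\Delta,\Delta]^d$.

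(2) Find $\bar u$ in this box at which $Q$ is within $2^{-m}$ of its minimum on the box.

(3) Return $Y_j=\bar u+w_m(\bar u)$.

The level is abandoned if any computed $w_i$ has norm greater than $4\Delta$. When $d=0$, the reduced step is just $m$ Newton steps with a frozen Hessian.

**Lemma 4.1.** *Let $E(X)\le e$ and let level $j$ be admissible.*

*(1) If $64Lj\tau\le1$ and $jL(2m+1)^j\le3^m$, the level is not abandoned, and*

$$\psi(Y_j)\le\psi(Y)+\mu^2\quad\text{for all }Y\in\mathcal T_X\text{ with }\|Y\|\le\Delta .$$

*(2) If $d\le\bar d$, where $\bar d\ge1$, the level needs $O(m^{\bar d+1})$ evaluations of $\psi$ or of the right side of (3), and $m^{O(\bar d)}$ further operations. The constants depend only on $\bar d$ and $L$.*

The proof is in Appendix C. Since a suitable level is not known in advance, we try several.

**Procedure $\mathrm{TR}_k(X)$.** Form a list of candidates containing $Y=0$. For $j=1,\dots,k+1$, add $-\tau g$, $\tau v_1$ and $-\tau v_1$. Add $Y_j$ as well if the level is admissible and is not abandoned. Return $\mathcal R_X(Y)$ for a candidate $Y$ with the least value of $\psi$.

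## V. FULL ALGORITHMIC DESCRIPTION

### A. The algorithm

Define $\Phi_k(Z)=E(Z)+\mu_k\|Z-X^k\|^2$.

**Algorithm 5.1.**

*Step 1.* Choose $X^0\in\Omega_V$ and set $k=0$.

*Step 2.* Compute $X_{\rm trial}=\mathrm{TR}_k(X^k)$.

*Step 3.* Choose any $X^{k+1}\in\Omega_V$ such that

$$E(X^{k+1})\le\Phi_k(X_{\rm trial}). \tag{4}$$

Increase $k$ by one and return to Step 2. □

Some comments are in order.

(a) The choice $X^{k+1}=X_{\rm trial}$ is allowed, as is any fixed-point, DIIS or GTR iterate with no greater energy. Since $Y=0$ is a candidate, the energy never increases.

(b) We say that the *strong rule* is used if, at every iteration,

$$\Phi_k(X^{k+1})\le\Phi_k(X_{\rm trial}). \tag{5}$$

This implies (4), and it also allows $X^{k+1}=X_{\rm trial}$.

(c) For the version *with restarts*, fix a sequence $\Xi^1,\Xi^2,\dots$ dense in $\Omega$. Let $\Pi$ be the $H^1$-orthogonal projector onto $V$. Put $W=\Pi\Xi^i$ and $\Xi_V^i=W(W^TW)^{-1/2}$. Discard this point if $W^TW$ is singular or if $E(\Xi_V^i)>E(X^0)+1$. In Step 2, let $X_{\rm trial}$ minimize $\Phi_k$ among $\mathrm{TR}_k(X^k)$ and the points $\mathrm{TR}_k(\Xi_V^i)$, $i\le k$.

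(d) For a tolerance $\varepsilon>0$, the stopping test is

$$k\ge\log_2(4/\varepsilon)\quad\text{and}\quad E(X^k)-E(X^{k+1})\le\varepsilon/2. \tag{6}$$

(e) Work is counted in exact real arithmetic, with symmetric diagonalization charged at cubic cost. The molecular integrals and the projections $\Pi\Xi^i$ are regarded as data. Optional accelerations are not counted.

### B. Convergence

**Theorem 5.1.** *Fix a molecule, a finite basis and a number $\bar E$. There are positive constants $\rho,\varepsilon_0,k_*,C,\nu$ such that every sequence generated by Algorithm 5.1 with $E(X^0)\le\bar E$, with or without restarts, has the following properties.*

*(1) Limit points exist. Each limit point $X^*$ minimizes $E$ on $\{Z\in\Omega_V:\|Z-X^*\|<\rho\}$.*

*(2) If $E_\infty=\lim E(X^k)$, then $E(X^k)-E_\infty\le2^{2-k}$ for all sufficiently large $k$. Under the strong rule, the whole sequence converges to a point $X^*$, and $\|X^k-X^*\|=O(\theta^k)$ for some $\theta<1$.*

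*(3) For $0<\varepsilon\le\varepsilon_0$, the test (6) holds at some $k\le\log_2(1/\varepsilon)+k_*$. Whenever it holds,*

$$E(X^k)\le E(Z)+\varepsilon\quad\text{for all }Z\in\Omega_V\text{ with }\|Z-X^k\|\le\rho .$$

*(4) The first $k$ iterations require at most $CK^4k^\nu$ operations.*

*(5) With restarts, $E(X^k)-\min_{\Omega_V}E\le C2^{-k}$ for all $k$. In particular, every limit point is then a global minimizer.*

One may take $\bar E=\max_{\Omega_V}E$, so the theorem covers every initial point.

To compare different bases, fix a sequence $\chi_1,\chi_2,\dots$ dense in $H^1$. We say that $V$ *has resolution $n$* if

$$\operatorname{dist}(\chi_i,V)\le1/n\qquad\text{for } i=1,\dots,n.$$

This condition places no upper bound on $K$. Any sequence of bases that is complete in the limit in $H^1$ eventually has resolution $n$.

**Theorem 5.2.** *Fix $N$, nuclear charges with $\zeta>2N-1$, and numbers $R>0$ and $\bar E$. There is $n_0$ such that the constants $\rho,\varepsilon_0,k_*,C,\nu$ of Theorem 5.1 can be chosen the same for all geometries with nuclei in $|x|\le R$ and all bases of resolution $n_0$.*

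Under these hypotheses, the version with restarts therefore computes the RHF ground-state energy in the basis to within $\varepsilon$ in $O(K^4\log^\nu(1/\varepsilon))$ operations. This includes geometries at which solutions bifurcate or are degenerate. There is no conflict with Ref. [14], because the number of electrons and the charges are fixed here. The index from which part (2) holds, and the rate for the orbitals, are not claimed to be uniform.

The proofs are in Appendix B. Their central step shows that $\mathrm{TR}_k(X)$ is as good, up to $2\mu_k$, as the exact minimizer of the energy in a ball of radius $\rho$ about $X$. Parts (1) and (2) follow by comparison with points near the limit set. Parts (3) and (5) follow from a finite covering of the nearly stable points.

## VI. A DEGENERATE EXAMPLE

The following example shows that second-order, and even third-order, conditions do not imply part (1) of Theorem 5.1.

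Take helium, with the nucleus at the origin, and use the notation of Appendix A. Let $s_0$ be a normalized, smooth, compactly supported function that is even in $x_1$ and vanishes near $x_1=0$. Put $p=\operatorname{sign}(x_1)s_0$, and let $s$ be the normalization of $s_0(1+A\omega^{-1}\cos\omega x_2)$. In the basis $\{s,p\}$, parity gives

$$E(s\cos t+p\sin t)=E(s)+a\sin^2t+b\sin^4t,$$

where

$$a=2(hp,p)-2(hs,s)+2D(s^2,p^2-s^2)+4D(sp,sp),$$

$$b=D(p^2-s^2,p^2-s^2)-4D(sp,sp).$$

Let $c=D(s_0p,s_0p)>0$. As $\omega\to\infty$, we have $s\to s_0$ uniformly and $\|\nabla s\|_2^2\to\|\nabla s_0\|_2^2+A^2/2$. Hence $a\to4c-A^2/2$ and $b\to-4c$, uniformly for $0\le A\le4\sqrt c$. For large $\omega$, the intermediate value theorem gives a value of $A$ with $a=0$ and $b<0$.

The first three derivatives of the energy then vanish at $s$, although $s$ is the global *maximizer* in this basis. By Theorem 5.1, the only possible limit points of Algorithm 5.1 are the minimizers $\pm p$, even if $X^0=s$.

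## VII. CONCLUSIONS

In the RHF problem, convergence to stationary points can be strengthened to geometric convergence to local minimizers, with no additional assumption on the molecule or the finite basis. For neutral molecules and cations, the complexity bounds are uniform over sufficiently accurate bases and bounded sets of geometries.

The results are theoretical, and we report no numerical tests. The constants come from compactness arguments and may be very large. The exponent $\nu$ grows with the bound on the number of soft modes. In particular, we give no computable test that the restarts have reached the global minimum. The natural practical role of the reduced step is as a safeguard when a standard method stalls with few soft modes. Explicit constants, and uniformity as a molecule dissociates, remain open.

## APPENDIX A: DEFINITIONS AND BASIC ESTIMATES

Let $U(x)=\sum_\alpha\zeta_\alpha/|x-\bar r_\alpha|$ be the nuclear potential, and let $h=-\frac12\nabla^2-U$. Put

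$$D(f,f')=\iint\frac{f(x)f'(y)}{|x-y|}\,dx\,dy .$$

The energy and the Fock operator $F=F(X)$ are given by

$$E(X)=2\sum_i(hX_i,X_i)+\sum_{i,j}\left[2D(X_i^2,X_j^2)-D(X_iX_j,X_iX_j)\right],$$

$$(Fa,b)=(ha,b)+\sum_j\left[2D(X_j^2,ab)-D(X_ja,X_jb)\right].$$

Hardy's inequality, the positivity of $D$, and the Cauchy–Schwarz inequality give

$$\sup_y\int\frac{|a(x)b(x)|}{|x-y|}dx\le2\|a\|_2\|\nabla b\|_2,\qquad 0\le D(ab,ab)\le D(a^2,b^2). \tag{A1}$$

Thus $E$ is a continuous polynomial on $(H^1)^N$, with bounds independent of the geometry, and $F\ge h$. On $\Omega$,

$$E(X)\ge\|\nabla X\|_2^2-4\zeta\sqrt N\|\nabla X\|_2\ge-4\zeta^2N .$$

Hence $E(X)\le e$ implies $\|X\|\le\beta$, where $\beta$ depends only on $N$, $\zeta$ and $e$. The energy is invariant under $X\mapsto XO$ for orthogonal matrices $O$.

*Proof of Lemma 3.1.* Extend all products complex bilinearly. Since $\|Y^TY\|_{\rm op}\le\|Y\|^2$, the binomial series for $(I+Y^TY)^{-1/2}$ converges on $\|Y\|<1/2$ and is uniformly bounded there. So $\psi$ is holomorphic and uniformly bounded on this ball, and Cauchy's estimates bound its derivatives on $\|Y\|\le1/4$. For real $Y$ we have $\|\mathcal R_X(Y)\|\le\beta+\|Y\|$. This proves (1).

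For (2), let $A=X^TZ$. Then $\|A-I\|_{\rm op}\le\|Z-X\|\le1/2$. The vector

$$Y=ZA^{-1}-X=(Z-X)A^{-1}+X(A^{-1}-I)$$

belongs to $\mathcal T_X$, and $\|Y\|\le2(1+\beta)\|Z-X\|$. The orbitals $\mathcal R_X(Y)$ and $Z$ span the same space, so they have the same energy. Finally, $1-(1+t^2)^{-1/2}\le t$ for $t\ge0$ gives $\|\mathcal R_X(Y)-X\|\le(1+\beta)\|Y\|$. □

## APPENDIX B: GLOBAL CONVERGENCE RESULTS

### 1. Nearly stable points

Set $e=\bar E+1$. Every center used by the algorithm has energy at most $e$, and so does every output of $\mathrm{TR}_k$. We call $X\in\Omega_V$ *$\eta$-stable* if

$$E(X)\le e,\qquad\|g\|\le\eta,\qquad\lambda_1\ge-\eta .$$

We prove both theorems together. For Theorem 5.1, let the class $\mathcal C_n$ consist of the single given problem, for every $n$. For Theorem 5.2, let it consist of all problems with nuclei in $|x|\le R$ and a basis of resolution $n$. Let $S_n$ be the collection of $(1/n)$-stable points of problems in $\mathcal C_n$, each considered together with its problem. Both $\mathcal C_n$ and $S_n$ decrease with $n$.

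**Proposition B.1.** *(a) There is $n_1$ such that, at every point of $S_{n_1}$, at most $n_1$ eigenvalues of $B$ are less than or equal to $1/n_1$.*

*(b) For every $r>0$ there is $n$ such that $S_n$ is covered by finitely many subsets of $(H^1)^N$ of diameter at most $r$.*

For a single problem, (a) holds with $n_1=NK$, and (b) follows from the compactness of $\Omega_V$. The setting of Theorem 5.2 is treated in Appendix D.

### 2. Accuracy of the trial point

**Lemma B.1.** *For $0<\eta\le1$ there are $\delta(\eta)>0$ and $k(\eta)$, depending only on $\eta$ and $L$, with the following property. If $E(X)\le e$, $X$ is not $\eta$-stable and $k\ge k(\eta)$, then some candidate satisfies $\psi(Y)\le E(X)-\delta(\eta)$.*

*Proof.* Fix $\tau=2^{-j}\le\eta/(4L)$. Take $k$ so large that level $j$ is tried and $2\mu_k\le\eta/2$. If $\|g\|>\eta$, then $\|\tau g\|\le1/4$, and Taylor's theorem gives

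$$\psi(-\tau g)\le E(X)-\tau\eta^2/2 .$$

If $\lambda_1<-\eta$, then for one of the two signs

$$\psi(\pm\tau v_1)\le E(X)-\eta\tau^2/4+L\tau^3/6\le E(X)-\eta\tau^2/5 .$$

Thus $\delta(\eta)=\eta\tau^2/5$ works in both cases. □

**Proposition B.2.** *There are $\rho>0$, with $L\rho^2\le1$, and $k_0$ such that the following holds for all problems in $\mathcal C_{n_1}$. If $E(X)\le e$, $k\ge k_0$ and $X^+=\mathrm{TR}_k(X)$, then*

$$E(X^+)+\mu_k\|X^+-X\|^2\le E(Z)+L\mu_k\|Z-X\|^2+\mu_k^2 \tag{B1}$$

*for all $Z\in\Omega_V$ with $\|Z-X\|\le\rho$. Moreover, for every $k$, each admissible level has $d\le n_1$.*

*Proof.* Fix $j\ge n_1$ with $64Lj\tau\le1$, where $\tau=2^{-j}$. Note that $\tau\le1/n_1$. Put

$$\delta=\delta(\tau^3),\qquad r_*=\min\{\tau^2,\delta/L\}.$$

Choose $k_0\ge\max\{j,k(\tau^3)\}$ so that $jL(2m+1)^j\le3^m$ for all $k\ge k_0$. We claim that the best candidate $Y^+$ satisfies

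$$\psi(Y^+)\le\psi(Y)+\mu_k^2\quad\text{whenever }\|Y\|\le r_*. \tag{B2}$$

If $X$ is $\tau^3$-stable, it belongs to $S_{n_1}$, so $d\le n_1\le j$. Level $j$ is then admissible, and Lemma 4.1 gives (B2). Otherwise, Lemma B.1 gives

$$\psi(Y^+)\le E(X)-\delta\le E(X)-L\|Y\|\le\psi(Y).$$

This proves the claim. Now (B1) follows from Lemma 3.1(2), with $\rho=r_*/L$.

Finally, consider any admissible level $j'$. If $j'<n_1$, then $d\le j'<n_1$ by (2). If $j'\ge n_1$, then (2) places $X$ in $S_{n_1}$, and Proposition B.1(a) gives $d\le n_1$. □

### 3. Proof of Theorems 5.1 and 5.2

We first fix the remaining constants. Choose $0<r\le\rho$ so small that the following holds. If $X\in\Omega$, $E(X)\le\bar E$ and $\|W-X\|\le2r$, then $W(W^TW)^{-1/2}$ is defined, lies within $\rho$ of $X$, and has energy at most $E(X)+1$. Such an $r$ can be chosen uniformly, because $\|X\|\le\beta$ and $E$ is Lipschitz on bounded sets.

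By Proposition B.1(b), there is $n_0\ge n_1$ such that $S_{n_0}$ is covered by a finite number $J_1$ of sets of diameter at most $r$. From now on the problem belongs to $\mathcal C_{n_0}$.

Write $E_k=E(X^k)$. This sequence is nonincreasing and bounded below. With or without restarts, (4) and (B1) imply

$$E_{k+1}\le E(Z)+2\mu_k\quad\text{if }k\ge k_0,\ Z\in\Omega_V,\ \|Z-X^k\|\le\rho. \tag{B3}$$

*Part (1).* Limit points exist because $\Omega_V$ is compact, and they all have energy $E_\infty$. Let $X^*$ be one of them, and let $\|Z-X^*\|<\rho$. Passing to the limit in (B3) along a subsequence that tends to $X^*$ gives $E(X^*)\le E(Z)$.

*Part (2).* By compactness, the distance from $X^k$ to the set of limit points tends to zero. For large $k$ we may therefore take a limit point as $Z$ in (B3). This gives $E_{k+1}-E_\infty\le2^{1-k}$.

Let $\Sigma=\{Z\in\Omega_V:E(Z)=E_\infty\}$. We use the Łojasiewicz inequality in the following form [20, Corollary 2.6.7]. If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le c|f_1|^\alpha$ for some $c,\alpha>0$. With $f_1=E-E_\infty$ and $f_2=\operatorname{dist}(\cdot,\Sigma)$, it gives

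$$\operatorname{dist}(X^k,\Sigma)=O(2^{-\alpha k}).$$

Assume the strong rule, and apply (B1) with $Z$ a nearest point of $\Sigma$. Since $E_{k+1}\ge E_\infty=E(Z)$, division by $\mu_k$ yields, for large $k$,

$$\|X^{k+1}-X^k\|^2\le L\operatorname{dist}(X^k,\Sigma)^2+\mu_k .$$

The steps are thus bounded by a geometric sequence, which proves the assertion.

*Part (3).* Let $k_1=\max\{k_0,k(1/n_0)\}$ and $\varepsilon_0=2^{-k_1}$. For $\varepsilon\le\varepsilon_0$, put $\ell_0=\lceil\log_2(4/\varepsilon)\rceil$. Every $k\ge\ell_0$ satisfies $k\ge k_1$ and $2\mu_k\le\varepsilon/2$. If (6) holds, then (B3) gives

$$E_k\le E_{k+1}+\varepsilon/2\le E(Z)+\varepsilon$$

throughout the ball of radius $\rho$ about $X^k$.

It remains to show that (6) holds early enough. By Lemma B.1, at most

$$J_2=\left\lceil(\bar E+4\zeta^2N)/\delta(1/n_0)\right\rceil$$

iterates with $k\ge k_1$ lie outside $S_{n_0}$. Among the indices $\ell_0,\dots,\ell_0+2J_1+J_2$, at least $2J_1+1$ therefore give iterates in $S_{n_0}$. Three of these iterates lie in the same covering set. So there are indices $\ell$ and $\ell'\ge\ell+2$ in this range with $\|X^{\ell'}-X^\ell\|\le\rho$. By (B3) and monotonicity,

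$$E_{\ell+1}\le E_{\ell'}+2\mu_\ell\le E_{\ell+2}+\varepsilon/2 .$$

Hence (6) holds at $k=\ell+1$. We may take $k_*=2J_1+J_2+3$.

*Part (4).* For fixed $N$, forming and diagonalizing $B$ costs $O(K^4)$ operations. So does one evaluation of $\psi$ or one step of (3). A call to $\mathrm{TR}_k$ tries $k+1$ levels, and every admissible level has $d\le n_1$. Iteration $k$ makes at most $k+1$ calls. Lemma 4.1(2) now gives the bound, with $\nu=O(n_1)$.

*Part (5).* By the finite covering and the density of the restart sequence, there is $i_1$ such that each point of $S_{n_0}$ lies within $2r$ of some $\Xi^i$ with $i\le i_1$.

Let $X^*$ be a global minimizer in $\Omega_V$. It belongs to $S_{n_0}$, so we may choose such a $\Xi^i$ for it. Since $\Pi X^*=X^*$, we have $\|\Pi\Xi^i-X^*\|\le2r$. By the choice of $r$, the point $\Xi_V^i$ is not discarded and lies within $\rho$ of $X^*$.

For $k\ge\max\{k_0,i_1\}$, apply (B1) at this center, with $Z=X^*$. The point $X^+=\mathrm{TR}_k(\Xi^i_V)$ satisfies $E(X^+)\le E(X^*)+2\mu_k$. Both $X^+$ and $X^k$ have norm at most $\beta$, so

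$$E_{k+1}\le\Phi_k(X^+)\le E(X^*)+(2+4\beta^2)2^{-k}.$$

The earlier indices are covered by enlarging $C$, since $E_k-E(X^*)\le\bar E+4\zeta^2N$.

The constants $\rho,\varepsilon_0,k_*,C,\nu$ obtained above are common to the whole class $\mathcal C_{n_0}$. This proves both theorems. □

## APPENDIX C: RESOLUTION OF THE REDUCED SUBPROBLEMS

### 1. Proof of Lemma 4.1(1)

*The stiff variables.* Allow $u$ to be complex, with $|u_i|\le4\Delta$. Let $\mathcal W$ be the closed ball of radius $4\Delta$ in the complexified stiff space. For $w\in\mathcal W$ we have $\|u+w\|\le\sigma:=8\sqrt j\,\Delta$. The hypothesis $64Lj\tau\le1$ gives

$$\sigma\le1/4,\qquad L\sigma\le\tau/8,\qquad L\sigma^2\le\tau^3 .$$

Let $G_u(w)$ be the right side of (3). On the stiff space, $\|(B+2\mu I)^{-1}\|\le1/\tau$. Since $\|\nabla^2\psi(u+w)-(B+2\mu I)\|\le L\sigma$, the map $G_u$ has Lipschitz constant at most $1/2$ on $\mathcal W$. Since $P(B+2\mu I)u=0$, we also have

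$$\|G_u(0)\|\le(\|g\|+L\sigma^2)/\tau\le2\Delta .$$

Thus $G_u$ maps $\mathcal W$ into itself, and the level is not abandoned. Each $w_i(u)$ is holomorphic for $|u_i|<4\Delta$. Therefore $\varphi$ is holomorphic on this polydisc, and $|\varphi|\le L$ there.

For real $u$, the function $w\mapsto\psi(u+w)$ is convex on the real part of $\mathcal W$, because its Hessian is at least $7\tau/8$. The fixed point of $G_u$ is a critical point of this function, and hence minimizes it. It lies within $4\Delta2^{-m}$ of $w_m(u)$. As $4L\Delta\le1$, it follows that

$$\varphi(u)\le\psi(u+w)+2^{-m}\quad\text{for all real }w\in\mathcal W. \tag{C1}$$

*The soft variables.* In one variable, the node polynomial on $[-\Delta,\Delta]$ is bounded by $2^{-m}\Delta^{m+1}$. By Cauchy's estimate, the derivative of $\varphi$ of order $m+1$ is bounded there by $(m+1)!\,L(3\Delta)^{-m-1}$. The one-variable interpolation error is therefore at most $L6^{-m}$.

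By discrete orthogonality of the Chebyshev polynomials, the one-variable interpolation operator has norm at most $2m+1$ in the maximum norm. Interpolating one variable at a time gives

$$\max_{[-\Delta,\Delta]^d}|\varphi-Q|\le d(2m+1)^{d-1}L6^{-m}\le2^{-m}. \tag{C2}$$

Every real $Y$ with $\|Y\|\le\Delta$ has the form $u+w$, with $u$ in the box and $w\in\mathcal W$. By (C2), the choice of $\bar u$, and (C1),

$$\psi(Y_j)=\varphi(\bar u)\le\varphi(u)+3\cdot2^{-m}\le\psi(Y)+4\cdot2^{-m}.$$

Since $4\cdot2^{-m}=\mu^2$, the proof is complete. □

### 2. Proof of Lemma 4.1(2)

The iteration (3) is run at most $(m+1)^d+1$ times, which gives the number of evaluations. It remains to bound the cost of finding $\bar u$ when $d\ge1$.

If the level has not been abandoned, all values of $\psi$ are taken at real points of norm at most $(\sqrt j+4)4^{-j}<2$. They are therefore bounded by $L$. Rescale the box to $[-1,1]^d$, and let $\Gamma$ be the sum of the absolute values of the Chebyshev coefficients of $Q$. Then $\Gamma\le(2m+2)^dL$, and on the box

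$$|Q|\le\Gamma,\qquad|\partial_iQ|\le m^2\Gamma .$$

We use Renegar's theorem [21, Theorem 1.1]: the solvability of $s$ real polynomial inequalities of degree at most $q\ge2$ in $d$ variables can be decided with $(sq)^{O(d)}$ arithmetic operations and comparisons. In particular, we can decide in $m^{O(\bar d)}$ operations whether a given sub-box contains a point with $Q\le t$.

Bisection on $[-\Gamma,\Gamma]$ finds $t$ with $\min Q\le t\le\min Q+2^{-m-1}$ after $O(m)$ decisions. Next, halve the box cyclically in its coordinates, always keeping a half that contains a point with $Q\le t$. After $O(m)$ further decisions, the derivative bound shows that $Q$ varies by at most $2^{-m-1}$ on the remaining box. Its center is a valid $\bar u$. □

## APPENDIX D: ESTIMATES INDEPENDENT OF THE BASIS

We prove Proposition B.1 in the setting of Theorem 5.2.

### 1. Derivatives of the energy

Let $\Lambda_{ij}=(FX_i,X_j)$. The eigenvalues of $\Lambda$ are the occupied orbital energies. Put

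$$A_X(Y,Y')=\sum_i(FY_i,Y_i')-\sum_{i,j}\Lambda_{ij}(Y_i,Y_j').$$

Expanding $\mathcal R_X(Y)=X+Y-\frac12XY^TY+O(\|Y\|^3)$ gives, for $Y\in\mathcal T_X$,

$$\langle g,Y\rangle=4\sum_i(FX_i,Y_i),\qquad \langle BY,Y\rangle=\mathcal H_X(Y),$$

where

$$\mathcal H_X(Y)=4A_X(Y,Y)+\sum_{i,j}\left[16D(X_iY_i,X_jY_j)-4D(X_iX_j,Y_iY_j)-4D(X_iY_j,X_jY_i)\right]. \tag{D1}$$

This formula defines a bounded quadratic form on all of $(H^1)^N$. For any $Y\in V^N$, the vector $Y-X(X^TY)$ belongs to $\mathcal T_X$, and

$$4A_X(X,Y)=\langle g,\,Y-X(X^TY)\rangle. \tag{D2}$$

### 2. Negative orbital energies

**Lemma D.1.** *There is $\kappa>0$ such that, for all sufficiently large $n$, every point of $S_n$ satisfies $\Lambda\le-\kappa I$.*

*Proof.* Rotating the occupied orbitals does not change the spectra of $B$ and $\Lambda$. We may therefore assume that $\Lambda$ is diagonal, with largest entry $\Lambda_{NN}$. For $Y=(0,\dots,0,a)$, Eq. (D1) gives

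$$\mathcal H_X(Y)=4\left[b(a)-\Lambda_{NN}\|a\|_2^2\right],$$

where $b(a)=(Fa,a)+3D(X_Na,X_Na)-D(X_N^2,a^2)$. By (A1), the form $b$ is bounded on $H^1$ uniformly in $X\in\Omega$, and

$$b(a)\le(ha,a)+2\sum_{j<N}D(X_j^2,a^2)+D(X_N^2,a^2)+2D(X_Na,X_Na). \tag{D3}$$

Fix an $(N+1)$-dimensional space of smooth radial functions supported in $1<|x|<2$. Let $W_s$ be its dilation to the shell $s<|x|<2s$, where $s>R$. For $a\in W_s$ with $\|a\|_2=1$, we have

$$\tfrac12\|\nabla a\|_2^2\le C_1/s^2,\qquad I_a:=\int\frac{a^2}{|x|}\ge\frac1{2s},$$

with $C_1$ depending only on the chosen space. Newton's theorem gives $(Ua,a)=\zeta I_a$, and $\int a(x)^2|x-y|^{-1}dx\le I_a$ for every $y$. Hence $D(X_j^2,a^2)\le I_a$.

Let $m_s$ be the integral of $X_N^2$ over the shell. Applying (A1) to the restriction of $X_N$ to the shell gives $D(X_Na,X_Na)\le m_sI_a$. With $q=\zeta-2N+1>0$, Eq. (D3) becomes

$$b(a)\le C_1/s^2-(q-2m_s)I_a .$$

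Fix $s_0>\max\{R,8C_1/q\}$ and an integer $J\ge4/q$. The shells with $s=2^is_0$, $0\le i<J$, are disjoint, so one of them has $m_s\le q/4$. For that shell, every normalized $a\in W_s$ satisfies

$$b(a)\le-\frac q{8s}\le-4\kappa,\qquad\text{where }\ \kappa=\frac{q}{32\cdot2^Js_0}.$$

Since $\dim W_s=N+1$, we can choose such an $a$ with $a'=\Pi a$ orthogonal in $L^2$ to all the $X_i$. Only $J$ fixed finite-dimensional spaces are involved. Therefore $\|a'-a\|\to0$ uniformly as the resolution $n$ tends to infinity. For large $n$, it follows that

$$b(a')\le-3\kappa,\qquad\|a'\|_2^2\le2,\qquad\|a'\|^2\le C_2,$$

with $C_2$ independent of $n$ and of the point.

If $\Lambda_{NN}>-\kappa$, the tangent vector $(0,\dots,0,a')$ gives $\lambda_1\le-4\kappa/C_2$. For large $n$, this contradicts $\lambda_1\ge-1/n$. □

### 3. Compactness

Suppose that $y_n\rightharpoonup0$ in $H^1$. Then $y_n$ is bounded in $L^p$ for $2\le p\le6$, and it tends to zero locally in $L^p$ for $p<6$. Splitting space into a large ball and its complement, and using Hölder's inequality, we obtain

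$$\int|f|\,y_n^2\to0\quad(f\in L^2+L^4),\qquad\|fy_n\|_{6/5}\to0\quad(f\in L^2). \tag{D4}$$

The nuclear potential belongs to $L^2+L^4$ and depends continuously on the geometry in that space. By the Hardy–Littlewood–Sobolev inequality [22], $D$ is bounded on $L^{6/5}\times L^{6/5}$, and $|ab|*|x|^{-1}\in L^4$ for $a,b\in H^1$.

**Lemma D.2.** *Every sequence $X^n\in S_n$ has a subsequence that converges in $(H^1)^N$ and along which the geometries converge.*

*Proof.* Pass to a subsequence along which the geometries converge and $X^n\rightharpoonup X$. Let $V_n$ be the corresponding basis spaces. Their projectors $\Pi_n$ tend strongly to the identity. Hence

$$Y^n=X^n-\Pi_nX$$

belongs to $V_n^N$ and tends weakly to zero. The forms $A_n=A_{X^n}$ are uniformly bounded, and (D2) gives $A_n(X^n,Y^n)\to0$.

We claim that $A_n(X,Y^n)\to0$. The one-electron terms and the terms containing $\Lambda$ tend to zero by weak convergence and the convergence of the nuclear potentials. The Coulomb terms $D((X_j^n)^2,X_iY_i^n)$ tend to zero by (D4).

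In the exchange terms $D(X_j^nX_i,X_j^nY_i^n)$, the first argument converges strongly in $L^{6/5}$, again by (D4). The second argument is bounded in $L^{6/5}$ and tends to zero locally in $L^1$, so it tends weakly to zero in $L^{6/5}$. These terms therefore tend to zero too, and the claim follows.

Since $\Pi_nX\to X$, subtraction gives $A_n(Y^n,Y^n)\to0$. On the other hand, $F\ge h$, Lemma D.1 and (D4) give

$$A_n(Y^n,Y^n)\ge\tfrac12\|\nabla Y^n\|_2^2+\kappa\|Y^n\|_2^2-o(1).$$

Thus $Y^n\to0$, and $X^n\to X$. □

### 4. Proof of Proposition B.1

Suppose that (b) fails for some $r$. We can then choose $X^n\in S_n$ successively, each at distance greater than $r/2$ from all its predecessors. This contradicts Lemma D.2.

Suppose that (a) fails. For each $n$, choose $X^n\in S_n$ at which more than $n$ eigenvalues are at most $1/n$. By Lemma D.2, we may assume that $X^n\to X$ and that the geometries converge. The forms $\mathcal H_{X^n}$ then converge in norm to $\mathcal H_X$, and $\Lambda(X)\le-\kappa I$ by Lemma D.1. Write

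$$\mathcal H_X(Y)=2\|\nabla Y\|_2^2-4\sum_{i,j}\Lambda_{ij}(Y_i,Y_j)+\mathcal H'(Y).$$

The first two terms together are at least $c\|Y\|^2$, where $c=\min\{2,4\kappa\}$.

Each term of $\mathcal H'$ is a multiple of either $\int fY_iY_j$, with $f\in L^2+L^4$, or $D(X_iY_j,X_lY_{l'})$. By (D4), $\mathcal H'$ tends to zero along every weakly null sequence. Hence $|\mathcal H'(Y)|\le\frac c2\|Y\|^2$ on some closed subspace of finite codimension $d_0$. Indeed, otherwise we could choose unit vectors violating this bound and orthogonal to longer and longer initial segments of an orthonormal basis, and they would tend weakly to zero.

For large $n$, it follows that $\mathcal H_{X^n}(Y)\ge\frac c4\|Y\|^2$ on this subspace. By the min–max principle, the Hessian $B$ at $X^n$ has at most $d_0$ eigenvalues below $c/4$. This is a contradiction once $n>\max\{d_0,4/c\}$. □

---

[1] J. B. Francisco, J. M. Martínez, and L. Martínez, J. Chem. Phys. **121**, 10863 (2004).

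[2] P. Pulay, J. Comput. Chem. **3**, 556 (1982).

[3] E. Cancès and C. Le Bris, Math. Modell. Numer. Anal. **34**, 749 (2000).

[4] J. B. Francisco, J. M. Martínez, and L. Martínez, J. Math. Chem. **40**, 349 (2006).

[5] Z. Wen, A. Milzarek, M. Ulbrich, and H. Zhang, SIAM J. Sci. Comput. **35**, A1299 (2013).

[6] A. Levitt, ESAIM Math. Model. Numer. Anal. **46**, 1321 (2012).

[7] S. Ashida, arXiv:2205.10300 (2022).

[8] E. Cancès, G. Kemlin, and A. Levitt, SIAM J. Matrix Anal. Appl. **42**, 243 (2021).

[9] N. Agarwal, N. Boumal, B. Bullins, and C. Cartis, Math. Program. **188**, 85 (2021).

[10] A. Anandkumar and R. Ge, arXiv:1602.05908 (2016).

[11] D. Davis, D. Drusvyatskiy, and L. Jiang, arXiv:2409.19791 (2024).

[12] K. Gruntkowska, H. Li, A. Rane, and P. Richtárik, arXiv:2502.02002 (2025).

[13] C. Lavor, L. Liberti, N. Maculan, and M. A. C. Nascimento, Europhys. Lett. **77**, 50006 (2007); S. Veeraraghavan and D. A. Mazziotti, Phys. Rev. A **89**, 010502 (2014).

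[14] B. O'Gorman, S. Irani, J. Whitfield, and B. Fefferman, arXiv:2103.08215 (2021).

[15] L. Simon, Ann. Math. **118**, 525 (1983).

[16] G. M. Shroff and H. B. Keller, SIAM J. Numer. Anal. **30**, 1099 (1993).

[17] L. N. Trefethen, *Approximation Theory and Approximation Practice* (SIAM, Philadelphia, 2013).

[18] P.-L. Lions, Commun. Math. Phys. **109**, 33 (1987).

[19] E. Dinvay, arXiv:2603.15870 (2026).

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[21] J. Renegar, J. Symbolic Comput. **13**, 255 (1992).

[22] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. (American Mathematical Society, Providence, 2001).
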